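# PSEUDOSPECTRAL INRADIUS BOUNDS AND A SHARP ACCURACY THRESHOLD FOR COUNTING RANDOM EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contour-integral eigensolver can save work by counting the eigenvalues of a rough approximation $\tilde A$ instead of those of $A$. We study how rough $\tilde A$ may be. For arbitrary $n\times n$ matrices with $\|A-\tilde A\|_2\le\tau$, let $h$ be the radius of the largest disk in the $3\tau$-pseudospectrum of $A$. We show that the eigenvalues can be paired with mean distance $\mathcal O(h\sqrt{\log(2h/\tau)})$, and that the same bound times $\log(2n)$ holds for the largest distance. Neither logarithmic factor can be dropped. A local version bounds the count error even when the contour cuts through the pseudospectrum. We then take the eigenvalues to be independent and uniform in the unit disk, as in the model of Ye, Xia, Chan, Cauley, and Balakrishnan. Let the eigenvector condition number be at most $\kappa\le n^{\mathcal O(1)}$, and let $\kappa\tau=c\sqrt{(\log n)/n}$ with $c$ fixed. In the worst case over eigenvectors and approximations, there is a sharp threshold at $c=1$. With high probability, the count error for a fixed circle in the disk is $n^{(1+c^2)/2+o(1)}$ if $0<c\le1$, while $n-o(n)$ eigenvalues can be moved to the origin if $c>1$.

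**Key words.** eigenvalue count, low-accuracy matrix approximation, pseudospectrum, matching distance, superharmonic function, sharp threshold.

**AMS subject classifications.** 15A18, 15A42, 31A05, 60D05, 65F15.

## 1. Introduction.

The subject of this paper is the change in the eigenvalues of a non-Hermitian matrix $A$ under an approximation

$$\tilde A=A+E,\qquad A,E\in\mathbb C^{n\times n},\qquad \|E\|\le\tau. \tag{1.1}$$

Our main concern is the number $\#(A,\Gamma)$ of eigenvalues inside a circle $\Gamma$. Contour-integral eigensolvers [12, 15] need an estimate of this number to choose their subspace dimensions.

Ye, Xia, Chan, Cauley, and Balakrishnan [21] propose to obtain the estimate from a cheap rank structured $\tilde A$ of low accuracy. They justify this probabilistically when the eigenvalues of $A$ are independent and uniform in a disk. Their analysis assumes that the eigenvalue errors are below half of the smallest eigenvalue gap [21, (3.3)]. In the unit disk that gap has order $1/n$, so even a normal matrix must be approximated to accuracy $\mathcal O(1/n)$. This leaves open what accuracy a count really needs.

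Classical perturbation theory says little once the inclusion regions of the eigenvalues merge. By continuity, each component of a pseudospectrum keeps its number of eigenvalues [18]. This bounds the displacement by the *diameter* of a component, and gives no useful count for a contour that cuts through a large component. For normal $A$, the argument and the Bauer–Fike theorem [2] pair the eigenvalues within $(2n-1)\tau$; see [4]. Sun [16] reduces this to $n\tau$, and refinements are given in [20]. For general matrices there is a bound proportional to $\tau^{1/n}$ [6]. Much better bounds hold in special cases: $\mathcal O(\tau)$ if both matrices are normal [5] (see [17] for recent work), and $\mathcal O(\tau\log n)$ if $A$ is Hermitian, by a theorem of Kahan [10].

We carry out three tasks. (1) We bound displacements and count errors for arbitrary matrices by the *inradius* of a pseudospectrum. (2) We construct approximations that collapse the spectrum where the inclusion disks cover a region many times. (3) We combine the two to find the exact accuracy threshold in the random model of [21].

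For the first task, let $h$ be the inradius of the $3\tau$-pseudospectrum of $A$, and let $L=24h\sqrt{\log(2h/\tau)}$. We show that the eigenvalues $\lambda_i$ of $A$ and $\tilde\lambda_i$ of $\tilde A$ can be ordered so that

$$\frac1n\sum_{i=1}^n|\lambda_i-\tilde\lambda_i|\le 8L,\qquad \max_i|\lambda_i-\tilde\lambda_i|\le L\log(2000n), \tag{1.2}$$

and that, for every circle $\Gamma$,

$$|\#(A,\Gamma)-\#(\tilde A,\Gamma)|\le2000\sum_{i=1}^n e^{-\operatorname{dist}(\lambda_i,\Gamma)/L}. \tag{1.3}$$

No gap, normality, or diagonalizability is assumed. Thus, scattered small holes in a pseudospectrum hold the eigenvalues in place, even if the pseudospectrum is connected. For Hermitian $A$ we have $h=3\tau$, and (1.2) recovers the order of Kahan's bound.

For the second task, we start from the known fact that a normal matrix can be close to a nilpotent one [3, 7]. We transplant such a pair into any sufficiently dense prescribed spectrum. The construction asymptotically attains the Bauer–Fike constant for any given eigenvector condition number $\kappa$.

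For the third task, let $\kappa$ be at most polynomial in $n$. We show that worst-case counts in the unit disk model break down at

$$\kappa\tau=\sqrt{\frac{\log n}{n}}. \tag{1.4}$$

If $\kappa\tau$ is $c<1$ times this value, the largest count error for a fixed circle is $n^{(1+c^2)/2+o(1)}$ with high probability, so the relative error vanishes. If $c>1$, suitable eigenvectors and a suitable approximation put almost all eigenvalues at one point. The value (1.4) is known as the radius at which random disks cover a region [8]. What is new is that this radius governs the counts.

Sections 2, 3, and 4 treat the three tasks in order, and Section 5 concludes. We use the following notation.

- $\|\cdot\|$ is the 2-norm, and $s_{\min}$ is the smallest singular value.
- $\mathcal D_r(z)$ is the open disk with center $z$ and radius $r$.
- $\#(A,\Gamma)$ counts the eigenvalues in the open disk bounded by $\Gamma$. All multiplicities are algebraic.
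- $\sigma_\delta(A)=\{z:s_{\min}(zI-A)<\delta\}$ is the $\delta$-pseudospectrum. Its inradius is the largest radius of an open disk that it contains.
- $d(A,\tilde A)$ is the minimum of $\max_i|\lambda_i-\tilde\lambda_i|$ over all orderings.
- $\mathcal N_R=\{je^{2\pi\mathbf i l/(2j+1)}:0\le j<R,\ 0\le l\le2j\}$ is a polar grid. It has $R^2$ points, with mutual distances at least $1$.

## 2. Eigenvalue counts and the inradius of the pseudospectrum.

**2.1. A perturbation bound for arbitrary matrices.** Assume (1.1) with $\tau>0$, and fix $0<\varepsilon\le1$. Let $h$ be any upper bound for the inradius of $\sigma_{(1+2\varepsilon)\tau}(A)$, so that $h\ge(1+2\varepsilon)\tau$. Set

$$\rho=\varepsilon\tau,\qquad L=24h\sqrt{\log(2h/\rho)},\qquad \mathcal Z=\mathbb C\setminus\sigma_{(1+2\varepsilon)\tau}(A). \tag{2.1}$$

We follow the spectrum of $A+tE$ for complex $t$. Potential theory is a standard tool for such families [1, 14]. Here we apply it to the cost of an optimal matching, for a cost function given by the next lemma.

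**LEMMA 2.1.** *For every $\lambda$ in $\Omega=\{z:\operatorname{dist}(z,\mathcal Z)\ge\rho\}$, there is a continuous function $\varphi_\lambda$ on $\Omega$ that is superharmonic where $\operatorname{dist}(z,\mathcal Z)>\rho$ and satisfies*

$$\varphi_\lambda(\lambda)\le3,\qquad \varphi_\lambda(z)\ge e^{4|z-\lambda|/L}.$$

*Proof.* Let $\alpha=6/L$, so that $16\alpha^2h^2=1/\log(2h/\rho)$. Define

$$\psi(x)=1+16\alpha^2h^2\log\frac x\rho-2\alpha^2(x^2-\rho^2),$$

$$\chi(z)=\cosh(\alpha\operatorname{Re}(z-\lambda))+\cosh(\alpha\operatorname{Im}(z-\lambda)).$$

On $[\rho,2h]$, the function $\psi$ is increasing and $1\le\psi\le2$. Since $\operatorname{dist}(z,\mathcal Z)\le h$ for all $z$, we may set

$$\varphi_\lambda(z)=\chi(z)\sqrt{\psi(\operatorname{dist}(z,\mathcal Z))}.$$

Then $\varphi_\lambda(\lambda)\le2\sqrt2$. The convexity of $x\mapsto\cosh\sqrt x$ gives

$$\varphi_\lambda(z)\ge\chi(z)\ge2\cosh(\alpha|z-\lambda|/\sqrt2)\ge e^{4|z-\lambda|/L}.$$

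Now suppose $\operatorname{dist}(z_0,\mathcal Z)>\rho$, and let $\zeta\in\mathcal Z$ be nearest to $z_0$. Near $z_0$, put $g(z)=\sqrt{\psi(|z-\zeta|)}$. We have

$$\nabla^2(g^2)=-8\alpha^2,\qquad \nabla^2\chi=\alpha^2\chi,\qquad |\nabla\chi|\le\alpha\chi.$$

Using $2\alpha|\nabla g|\le\alpha^2g+|\nabla g|^2/g$, we obtain

$$\nabla^2(\chi g)\le\chi\left(\alpha^2g+2\alpha|\nabla g|-\frac{4\alpha^2}{g}-\frac{|\nabla g|^2}{g}\right)\le\frac{2\alpha^2\chi}{g}(g^2-2)\le0.$$

Moreover, $\varphi_\lambda\le\chi g$ near $z_0$, with equality at $z_0$. Hence the mean of $\varphi_\lambda$ over every small circle about $z_0$ is at most $\varphi_\lambda(z_0)$. □

**THEOREM 2.2.** *Let $A$ and $\tilde A$ satisfy (1.1), and let $L$ be given by (2.1). For every nonempty set $\mathcal S\subset\mathbb C$, the eigenvalues can be ordered so that*

$$\sum_{i=1}^n\exp\left(\frac{|\lambda_i-\tilde\lambda_i|-\operatorname{dist}(\lambda_i,\mathcal S)}{L}\right)\le\frac{2000}{\varepsilon^2}\sum_{i=1}^n\exp\left(-\frac{\operatorname{dist}(\lambda_i,\mathcal S)}{L}\right). \tag{2.2}$$

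*Proof.* Let $w(z)=e^{-\operatorname{dist}(z,\mathcal S)/L}$, $W=\sum_iw(\lambda_i)$, and $\tilde W=\sum_iw(\tilde\lambda_i)$. Denote the eigenvalues of $A+tE$ by $\mu_i(t)$. They satisfy $s_{\min}(\mu_i(t)I-A)\le|t|\tau$. Since $s_{\min}(zI-A)$ is 1-Lipschitz in $z$,

$$\operatorname{dist}(\mu_i(t),\mathcal Z)\ge(1+2\varepsilon-|t|)\tau.$$

We can therefore define, for $|t|\le1+\varepsilon$,

$$\Phi(t)=\min_\pi\sum_iw(\lambda_i)\varphi_{\lambda_i}(\mu_{\pi(i)}(t)),\qquad \tilde\Phi(t)=\min_\pi\sum_iw(\tilde\lambda_i)\varphi_{\tilde\lambda_i}(\mu_{\pi(i)}(t)),$$

where $\pi$ ranges over all permutations. Both functions are positive and continuous, with $\Phi(0)\le3W$ and $\tilde\Phi(1)\le3\tilde W$.

Outside a finite set of values of $t$, the $\mu_i(t)$ can locally be chosen holomorphic [11, Chapter II]. There, for $|t|<1+\varepsilon$, each of $\Phi$ and $\tilde\Phi$ is a minimum of finitely many superharmonic functions. Isolated points are removable for continuous superharmonic functions [14]. Thus both are superharmonic in the whole open disk.

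Consider averages over the circle $|t|=1+\varepsilon$. The average of $\Phi$ is at most $3W$. The Poisson kernel of the point $1$ is at least $\varepsilon/(2+\varepsilon)\ge\varepsilon/3$, so the average of $\tilde\Phi$ is at most $9\tilde W/\varepsilon$. Hence $\Phi/(3W)+\varepsilon\tilde\Phi/(9\tilde W)\le2$ at some point $t$ of the circle.

At this $t$, order the $\mu_i$ and then the $\tilde\lambda_i$ so that the identity permutation attains both minima. With $a_i=|\lambda_i-\mu_i|/L$ and $b_i=|\tilde\lambda_i-\mu_i|/L$, Lemma 2.1 gives

$$\sum_iw(\lambda_i)e^{4a_i}\le6W,\qquad \sum_iw(\tilde\lambda_i)e^{4b_i}\le\frac{18}{\varepsilon}\tilde W. \tag{2.3}$$

The numbers $w(\lambda_i)$ and $w(\tilde\lambda_i)$ differ by a factor of at most $e^{a_i+b_i}$. In particular,

$$w(\tilde\lambda_i)\le\big(w(\lambda_i)e^{a_i}\big)^{1/2}\big(w(\tilde\lambda_i)e^{b_i}\big)^{1/2}.$$

The Cauchy–Schwarz inequality and (2.3) then yield $\tilde W\le108W/\varepsilon$. Separating the cases $a_i\ge b_i$ and $a_i<b_i$, we also get

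$$w(\lambda_i)e^{a_i+b_i}\le w(\lambda_i)e^{4a_i}+w(\tilde\lambda_i)e^{4b_i}.$$

The left-hand side of (2.2) is therefore at most $6W+1944W/\varepsilon^2$. □

**COROLLARY 2.3.** *Under the same assumptions, there is an ordering with*

$$\frac1n\sum_i|\lambda_i-\tilde\lambda_i|\le L\log\frac{2000}{\varepsilon^2},\qquad \max_i|\lambda_i-\tilde\lambda_i|\le L\log\frac{2000n}{\varepsilon^2}.$$

*In addition, every circle $\Gamma$ satisfies*

$$|\#(A,\Gamma)-\#(\tilde A,\Gamma)|\le\frac{2000}{\varepsilon^2}\sum_ie^{-\operatorname{dist}(\lambda_i,\Gamma)/L}. \tag{2.4}$$

*Proof.* For the first statement, take $\mathcal S=\mathbb C$, and use Jensen's inequality for the mean. For the second, take $\mathcal S=\Gamma$. If exactly one of $\lambda_i,\tilde\lambda_i$ is inside $\Gamma$, then $|\lambda_i-\tilde\lambda_i|\ge\operatorname{dist}(\lambda_i,\Gamma)$. Such an index contributes at least $1$ to the left-hand side of (2.2). □

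The choice $\varepsilon=1$ gives (1.2) and (1.3). The roles of $A$ and $\tilde A$ can be exchanged, so a count can be certified from the approximation and $\tau$ alone. To verify a value of $h$, it suffices to find a shift $z$ with $\|(zI-\tilde A)^{-1}\|\le1/(3\tau)$ in each cell of a square grid of width $h/\sqrt2$. Every shift with $|z|\ge\|\tilde A\|+3\tau$ qualifies.

**2.2. Necessity of the logarithmic factors.** The first example below is of the type used by Kahan [9]. The second shows that the mean bound in (1.2) has the optimal order in $h$ and $\tau$.

**PROPOSITION 2.4.**

1. *For every $n\ge2$, there is a pair (1.1) with $\tau=\pi/2$ such that $\sigma_{3\tau}(A)$ has inradius $3\tau$ and $d(A,\tilde A)\ge\log n-1$.*
2. *For every sufficiently small $\tau$, there is a pair (1.1) such that $\sigma_{3\tau}(A)$ has inradius at most $3$ and every ordering has mean distance at least $c_0\sqrt{\log(1/\tau)}$. Here $c_0>0$ is an absolute constant.*

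*Proof.* For the first statement, let $J$ be the nilpotent Jordan block of order $n$. Take $\tilde A=\sum_{k=1}^{n-1}J^k/k$ and $A=(\tilde A+\tilde A^*)/2$. The difference is a Toeplitz matrix with a symbol of modulus $|\sum_{k\ge1}k^{-1}\sin k\theta|\le\pi/2$. The matrix $\tilde A$ is nilpotent. The matrix $A$ is Hermitian, and its Rayleigh quotient at the vector of ones is at least $\log n-1$.

For the second statement, take a large integer $R$. Let $m=R^2$, and set

$$q(z)=\prod_{j=0}^{R-1}(z^{2j+1}-j^{2j+1}),\qquad p(z)=z^{m+1}-\big(\lfloor R/4\rfloor+\tfrac12\big)^{m+1}.$$

Write $q(z)/p(z)=u^T(zI-Z)^{-1}u$, where $Z$ is the diagonal matrix of the roots $\zeta_i$ of $p$ and $u_i^2=q(\zeta_i)/p'(\zeta_i)$. Then $\|u\|\le e^{\mathcal O(m)}$. For $K\ge30(1+\|u\|)$, define matrices of order $n=m+3$ by

$$A=\begin{pmatrix}1/2&Ku^T&0\\0&Z&Ku\\0&0&1/2\end{pmatrix},\qquad \tilde A=A+\tau e_ne_1^T,\qquad \tau=K^{-2}.$$

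Suppose $z\in\mathcal N_R$ or $|z|\ge R$. Then $z$ is at distance at least $1/2$ from the spectrum of $A$. The resolvent is the sum of its $(1,n)$ entry

$$\frac{K^2q(z)}{(z-1/2)^2p(z)}$$

and a matrix of norm at most $2+4K\|u\|\le K^2/6$. This entry vanishes on $\mathcal N_R$. For $|z|\ge R$ it is $\mathcal O(K^2/R^3)$, since $\sum_{j<R}(j/R)^{2j+1}=\mathcal O(1)$ implies $|q(z)|=\mathcal O(|z|^m)$. Thus $z\notin\sigma_{3\tau}(A)$. Every point of $\mathcal D_R(0)$ is within $1+\pi/2$ of $\mathcal N_R$, so the inradius is at most $3$.

The characteristic polynomial of $\tilde A$ is $(z-1/2)^2p(z)-q(z)$. Hence

$$\frac1n\sum_i|\tilde\lambda_i-\tfrac12|\ge|q(\tfrac12)|^{1/n}=(e^{-1/2}+o(1))R.$$

Since $|\lambda_i-1/2|\le R/4+1$, the mean distance is at least $R/3$ for large $R$. Given a small $\tau$, the condition on $K=\tau^{-1/2}$ allows $R$ to be proportional to $\sqrt{\log(1/\tau)}$. □

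## 3. Approximations that collapse the spectrum.

We now show that eigenvalues can travel across a region that is well covered by their inclusion disks. There are three steps: a model pair, its embedding into a given spectrum, and a small final correction.

**3.1. A model pair.** A matrix $T$ of order $m$ is called a *weighted shift* if $Tf_i=t_if_{i+1}$ for $i<m$ and $Tf_m=0$ in some orthonormal basis. The following lemma uses Berg's gradual exchange technique [3]. We make the exchange smooth in order to control a commutator as well.

**LEMMA 3.1.** *There is an absolute constant $C_0$ with the following property. For each integer $R\ge3$, there are a normal matrix $N_0$ of order $R^2$ with spectrum $\mathcal N_R$ and a weighted shift $T_0$ such that*

$$\|T_0-N_0\|\le C_0,\qquad \|T_0N_0-N_0T_0\|\le C_0.$$

*For each integer $1\le R'\le R-2$, at least $R^2-(R'+1)^2$ consecutive weights of $T_0$ have modulus at least $R'$.*

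*Proof.* Take orthonormal vectors $e_{j,l}$, with $0\le j<R$ and $l$ taken modulo $2j+1$. Set $N_0e_{j,l}=je_{j,l+1}$. We refer to the vectors with first index $j$ as cycle $j$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For each $1\le j\le R-2$, we join cycles $j$ and $j+1$. Let

$$Q_i=(e_{j,i},\ e_{j+1,j+2+i}),\qquad \phi_i=\phi(i/j),$$

and let $U_i$ be the $2\times2$ rotation through the angle $\pi\phi_i/2$. For $0\le i\le j$, replace the columns of $Q_i$ in the basis by $(x_i,y_i)=Q_iU_i$. Different values of $j$ use disjoint sets of basis vectors. Define

$$T_0x_i=(j+\phi_i)x_{i+1},\qquad T_0y_i=(j+1-\phi_i)y_{i+1},\qquad 0\le i<j.$$

Set $T_0e_{1,2}=0$, and let $T_0=N_0$ on all remaining basis vectors.

The $x_i$ lead from $e_{j,0}$ to $e_{j+1,2j+2}$, whose successor is $e_{j+1,0}$. The $y_i$ lead from $e_{j+1,j+2}$ to $-e_{j,j}$, whose successor is $-e_{j,j+1}$. Thus a single chain starts at $e_{1,0}$, runs outward through all the $x_i$, passes along cycle $R-1$, returns through all the $y_i$, and ends at $e_{1,2}$. Appending $e_{0,0}$ with weight zero shows that $T_0$ is a weighted shift. The part of the chain from $e_{R',0}$ to $e_{R',R'}$ gives the stated run of weights.

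To estimate the norms, let $D=\operatorname{diag}(j,j+1)$. The $j$th exchange adds $\sum_{i=0}^{j-1}Q_{i+1}\Delta_iQ_i^*$ to $N_0$, where

$$\Delta_i=j(U_{i+1}U_i^T-I)+U_{i+1}\operatorname{diag}(\phi_i,1-\phi_i)U_i^T-\operatorname{diag}(0,1).$$

This formula gives $\Delta_i=0$ for $i<0$ and for $i\ge j$. The first and second differences of $\phi_i$ are $\mathcal O(1/j)$ and $\mathcal O(1/j^2)$. Hence $\|\Delta_i\|=\mathcal O(1)$ and $\|\Delta_{i+1}-\Delta_i\|=\mathcal O(1/j)$ for all $i$. The commutator of the added term with $N_0$ is

$$\sum_{i=-1}^{j-1}Q_{i+2}(\Delta_{i+1}D-D\Delta_i)Q_i^*.$$

Any $j+1$ consecutive $Q_i$ have orthogonal ranges. So both the added term and its commutator have norm $\mathcal O(1)$. They act only within cycles $j$ and $j+1$, and we may sum over even and odd $j$ separately. The change at $e_{1,2}$ contributes another $\mathcal O(1)$. □

**3.2. Embedding into a prescribed spectrum.** Each point of the model will be represented as a mean of nearby eigenvalues. The proof of the next lemma uses the lifting to a paraboloid that is familiar from Delaunay triangulations [13].

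**LEMMA 3.2.** *Suppose a finite set $\mathcal P\subset\mathbb C$ meets every closed disk of radius $\delta$ whose center is within $2\delta$ of $w$. Then there are at most four points $\lambda_i\in\mathcal P$ within $3\delta$ of $w$ and weights $p_i\ge0$ such that*

$$\sum p_i=1,\qquad \sum p_i\lambda_i=w,\qquad \sum p_i|\lambda_i-w|^2=\delta^2.$$

*Proof.* Take $w=0$ and discard the points of modulus greater than $3\delta$. This preserves the hypothesis. By Carathéodory's theorem, it suffices to show that $(0,\delta^2)$ lies in the convex hull of the points $(\lambda,|\lambda|^2)\in\mathbb R^3$.

If it does not, there is a strictly separating plane, which we may perturb to be nonvertical. Then, for some $a\in\mathbb C$, the set $\mathcal P$ lies either strictly outside or strictly inside the circle

$$|z-a|^2=|a|^2+\delta^2.$$

In the first case, shrink the corresponding closed disk toward $0$ until its radius is $\delta$. The resulting disk contains $0$ and misses $\mathcal P$. In the second case, the closed disk of radius $\delta$ centered at $-2\delta a/|a|$ misses $\mathcal P$, where any direction is used if $a=0$. Both cases contradict the hypothesis. □

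**THEOREM 3.3.** *Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $0<s\le\delta$, and let $R\ge3$ be an integer. Suppose every closed disk of radius $\delta$ with center within $sR+2\delta$ of $z_0$ contains at least $676\delta^2/s^2$ of the $\lambda_i$. Then for every $\kappa\ge1$ there are $A=X\Lambda X^{-1}$ and $\tilde A$ with*

$$\|X\|\|X^{-1}\|\le\kappa,\qquad \|\tilde A-A\|\le\frac{\delta+C_1s}{\kappa},$$

*such that $z_0$ is an eigenvalue of $\tilde A$ of multiplicity at least $R^2$. Here $C_1$ is an absolute constant.*

*Proof.* Choose coordinates in which $N_0$ is diagonal, and let

$$N=z_0I+sN_0=\operatorname{diag}(w_j),\qquad T=z_0I+sT_0,\qquad \Delta=T-N.$$

Then $\|\Delta\|\le C_0s$ and $\|\Delta N-N\Delta\|\le C_0s^2$.

To each $w_j$ in turn, we assign four unused indices whose eigenvalues lie within $3\delta$ of $w_j$. At most $(12\delta/s+1)^2\le169\delta^2/s^2$ model points, including $w_j$, lie within $6\delta$ of $w_j$. So each disk required by Lemma 3.2 still contains at least four unused eigenvalues. Apply that lemma, and add indices with zero weight if necessary.

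Let $V$ have $j$th column $\sum_i\sqrt{p_i}\,e_i$, formed from the indices and weights of $w_j$. Define

$$Y=\Lambda V-VN,\qquad \hat Y=\Lambda^*V-VN^*.$$

Columns for different $j$ have disjoint supports. Therefore,

$$V^*V=I,\quad V^*Y=V^*\hat Y=0,\quad Y^*Y=\hat Y^*\hat Y=\delta^2I,\quad \|\Lambda\hat Y-\hat YN\|\le3\delta^2.$$

Let $K=\delta^{-2}\hat Y\Delta$. Then $V^*K=0$, $V^*\Lambda K=\Delta$, and $\|K\|\le C_0s/\delta$. It follows that the residual

$$G=(V+K)T-\Lambda(V+K)$$

satisfies $V^*G=T-N-\Delta=0$. Expanding it gives

$$G=-Y+V\Delta+K\Delta+\delta^{-2}\hat Y(\Delta N-N\Delta)-\delta^{-2}(\Lambda\hat Y-\hat YN)\Delta.$$

Hence $\|G\|\le\delta+C_1s$ with $C_1=C_0^2+5C_0$.

Now set $X=I+(\kappa-1)VV^*$ and $\tilde A=X(\Lambda+GV^*)X^{-1}$. Since $XG=G$ and $V^*X^{-1}=V^*/\kappa$, we have $\tilde A-A=GV^*/\kappa$. Also, $(\Lambda+GV^*)(V+K)=(V+K)T$. Thus $S=V+K/\kappa$ satisfies

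$$\tilde AS=ST,\qquad V^*S=I,\qquad \|S\|\le1+C_0. \tag{3.1}$$

Since $T-z_0I$ is nilpotent, the result follows. □

Only the $4R^2$ assigned coordinates take part in this construction. On the other coordinates, $X$ is the identity and both $A$ and $\tilde A$ agree with $\Lambda$.

**3.3. Moving the remaining eigenvalues.** A long run of large weights gives a weighted shift an exponentially large resolvent. This makes the following pole assignment, in the spirit of [19], very cheap.

**LEMMA 3.4.** *Let $0<\varepsilon\le1$, and let $\zeta_1,\dots,\zeta_k\in\mathcal D_1(0)$ be distinct. Suppose $p(z)=\prod_i(z-\zeta_i)$ satisfies*

$$|p(z)|\le M|z|^k\quad(|z|=1+\varepsilon),\qquad |\zeta_i|^k\le M|p'(\zeta_i)|\quad(1\le i\le k). \tag{3.2}$$

*Let $T$ be a weighted shift with $q$ consecutive weights of modulus at least $1+2\varepsilon$, leading from a basis vector $f$ to a basis vector $\hat f$. Then there is a vector $u$ with*

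$$\|u\|^2\le\frac{4kM^2}{\varepsilon}\left(\frac{1+\varepsilon}{1+2\varepsilon}\right)^q$$

*such that zero is an eigenvalue of multiplicity at least $k$ of*

$$B=\begin{pmatrix}T&fu^T\\u\hat f^*&\operatorname{diag}(\zeta_i)\end{pmatrix}.$$

*Proof.* Let $m\ge q+1$ be the order of $T$, and let $\omega$ be the product of the $q$ weights. Since $\hat f^*(zI-T)^{-1}f=\omega z^{-q-1}$, a Schur complement gives

$$\det(zI-B)=z^{m-q-1}\left(z^{q+1}p(z)-\omega p(z)\sum_i\frac{u_i^2}{z-\zeta_i}\right).$$

Divide $z^{q+1}p(z)=z^kg(z)+g_0(z)$ with $\deg g_0<k$. Choose $u$ so that

$$\omega u_i^2=\frac{g_0(\zeta_i)}{p'(\zeta_i)}=-\frac{\zeta_i^kg(\zeta_i)}{p'(\zeta_i)}.$$

By partial fractions, $\det(zI-B)=z^{m-q-1+k}g(z)$. Furthermore,

$$|g(\zeta_i)|=\left|\frac1{2\pi\mathbf i}\int_{|z|=1+\varepsilon}\frac{z^{q+1-k}p(z)}{z-\zeta_i}\,\mathrm dz\right|\le\frac M\varepsilon(1+\varepsilon)^{q+2}.$$

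The bound on $u$ follows from (3.2) and $|\omega|\ge(1+2\varepsilon)^q$. □

## 4. The accuracy threshold for random eigenvalues.

**4.1. The threshold theorem.** Let $\lambda_1,\dots,\lambda_n$ be independent and uniform in $\mathcal D_1(0)$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. Call a pair $(A,\tilde A)$ *admissible* for $\Lambda$ if

$$A=X\Lambda X^{-1},\qquad \|X\|\|X^{-1}\|\le\kappa,\qquad \|\tilde A-A\|\le\tau.$$

Both $X$ and $\tilde A$ may depend on the sample. Fix a circle $\Gamma\subset\mathcal D_1(0)$. Let $\mathcal M_n$ and $d_n$ be the suprema of $|\#(A,\Gamma)-\#(\tilde A,\Gamma)|$ and $d(A,\tilde A)$ over all admissible pairs. "With high probability" means with probability tending to $1$ as $n\to\infty$.

**THEOREM 4.1.** *Suppose $1\le\kappa\le n^{\mathcal O(1)}$ and $\kappa\tau=c\sqrt{(\log n)/n}$, where $c>0$ is fixed.*

1. *If $c\le1$, then*

$$\frac{\log\mathcal M_n}{\log n}\to\frac{1+c^2}{2},\qquad \frac{\log d_n}{\log n}\to-\frac{1-c^2}{2}\qquad\text{in probability.}$$

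2. *If $c>1$, then for every fixed $\eta>0$, with high probability there is an admissible pair in which $\tilde A$ has at least $(1-\eta)n$ zero eigenvalues. In particular, $\mathcal M_n$ has order $n$.*

For $\kappa=1$, unitary invariance shows that these statements hold for every normal matrix with the sampled eigenvalues. For $\kappa>1$, the upper bounds hold for all admissible eigenvectors, and the lower bounds use eigenvectors constructed from the sample. The proof occupies the next two subsections.

**4.2. Upper bounds.** For $c=1$ the upper bounds are trivial, since $\mathcal M_n\le n$ and $d_n\le2+\kappa\tau$. Suppose $c<b<1$. Choose $\varepsilon\in(0,1]$ with $c_1=(1+2\varepsilon)c<b$, and set

$$\delta=(1+2\varepsilon)\kappa\tau,\qquad r=n^{-(1-b^2)/2}.$$

Tile the plane by squares of side $r$. Each contains $k=\lfloor r/(2\delta)\rfloor^2=\Theta(n^{b^2}/\log n)$ disjoint open disks of radius $\delta$.

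If the sample size were Poisson with mean $n$, these disks would be occupied independently. The probability that all are occupied would be at most

$$(1-e^{-n\delta^2})^k\le\exp(-kn^{-c_1^2}).$$

This event is preserved by adding points, and a Poisson sample has at least $n$ points with probability at least $1/3$ for large $n$. So the same bound, multiplied by $3$, holds for our sample.

Only $\mathcal O(n)$ squares meet $\mathcal D_2(0)$, and the others contain no eigenvalues. By a union bound, with high probability every square contains an empty disk. Its center lies outside $\sigma_\delta(\Lambda)$, so this pseudospectrum has inradius at most $2r$.

Every admissible pair satisfies $\|X^{-1}\tilde AX-\Lambda\|\le\kappa\tau$. We apply Corollary 2.3 to these two matrices with $h=2r$, so that $L=\mathcal O(r\sqrt{\log n})$. The sum in (2.4) has expectation $\mathcal O(nL)$, because $\operatorname{dist}(\lambda_i,\Gamma)$ has a bounded density. By Markov's inequality, with high probability,

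$$d_n=\mathcal O(r\log^{3/2}n),\qquad \mathcal M_n=\mathcal O(nr\log^{3/2}n).$$

Since $b>c$ is arbitrary, the upper bounds in Theorem 4.1 follow.

**4.3. Lower bounds.** Take a square grid of width $\ell=n^{-1/2}\log n$. Call a sample *regular* if it has the following two properties.

- All mutual distances are at least $n^{-2}$.
- Every grid square inside $\mathcal D_1(0)$ contains $n\ell^2/\pi$ points, up to a relative error of $(\log n)^{-1/4}$.

The first property fails with probability at most $n^{-2}$. By Chernoff's inequality and a union bound, the second fails with probability $o(1)$.

Fix $0<c_1<c$, $\beta>0$, and $0<\varepsilon\le1/100$, and now let $\delta=c_1\sqrt{(\log n)/n}$. For a fixed $a>0$, we consider disks $\mathcal D_r(z_0)$ with

$$nr^2\ge n^a,\qquad \mathcal D_{(1+5\varepsilon)r}(z_0)\subset\mathcal D_1(0). \tag{4.1}$$

Call such a disk *covered* if every closed disk of radius $\delta$ centered in $\mathcal D_{(1+4\varepsilon)r}(z_0)$ contains at least $\beta\log n$ sample points.

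**LEMMA 4.2.** *For every $0<c_2<c_1$, there is $\beta>0$ such that a given disk satisfying (4.1) fails to be covered with probability $\mathcal O(n^{1-c_2^2}r^2)$.*

*Proof.* Choose $c'\in(c_2,c_1)$ and a square lattice of width $(c_1-c')\sqrt{(\log n)/n}$. Each disk of radius $\delta$ contains a disk of radius $c'\sqrt{(\log n)/n}$ centered at a lattice point. Only $\mathcal O(nr^2)$ of these smaller disks are needed, and for large $n$ they lie in $\mathcal D_1(0)$.

The number $y$ of sample points in one of them is binomial with mean $c'^2\log n$. For $\theta>0$,

$$\Pr\{y<\beta\log n\}\le n^{\theta\beta}\,\mathbb E e^{-\theta y}\le n^{\theta\beta-c'^2(1-e^{-\theta})}.$$

This is at most $n^{-c_2^2}$ if we first take $\theta$ large and then $\beta$ small. A union bound completes the proof. □

**LEMMA 4.3.** *For all sufficiently large $n$, the following holds for every regular sample and every covered disk satisfying (4.1). There is an index set $\mathcal I$ with*

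$$\{i:\lambda_i\in\mathcal D_r(z_0)\}\subset\mathcal I\subset\{i:\lambda_i\in\mathcal D_{2r}(z_0)\}$$

*and an admissible pair for $\operatorname{diag}(\lambda_i)_{i\in\mathcal I}$ in which all but at most $\varepsilon nr^2$ eigenvalues of the approximation equal $z_0$. The singular values of its eigenvector matrix $X$ lie in $[1,\kappa]$.*

*Proof.* It suffices to argue along an arbitrary sequence of such samples and disks. Choose a constant $\xi$ with $\xi^2\ge\max(676c_1^2/\beta,\,5/\varepsilon)$, and set

$$s=\xi/\sqrt n,\qquad R=\lfloor(1+3\varepsilon)r/s\rfloor.$$

Since $s=o(\delta)$ and $\delta=o(r)$, Theorem 3.3 applies for large $n$. It uses $4R^2\le\varepsilon nr^2$ indices and gives

$$\|\tilde A-A\|\le(c_1/c+o(1))\tau. \tag{4.2}$$

Let $\mathcal I$ consist of these indices and the unused indices with $\lambda_i\in\mathcal D_r(z_0)$. Denote the unused eigenvalues in this disk by $z_0+r\zeta_i$, $1\le i\le k$.

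We claim that (3.2) holds with $M=e^{o(k)}$. By regularity and $\ell=o(r)$, the sample is asymptotically equidistributed at scale $r$ with density $n/\pi$. The model points are asymptotically equidistributed in $\mathcal D_{sR}(z_0)$ with density $n/(\pi\xi^2)$. Each uses exactly four sample points at distance $o(r)$. It follows that

$$k=(1-4/\xi^2+o(1))nr^2,$$

and that the empirical measure of the $\zeta_i$ converges weakly to the uniform probability measure $\nu$ on $\mathcal D_1(0)$.

The potential $\int\log|z-\zeta|\,\mathrm d\nu(\zeta)$ equals $\log|z|$ for $|z|\ge1$. For $|z|<1$, it equals $(|z|^2-1)/2\ge\log|z|$. Weak convergence therefore gives the first bound in (3.2).

For the second bound, fix $\theta\in(0,1)$. By regularity, a disk of radius $x$ contains $\mathcal O(nx^2+\log^2n)$ sample points of $\mathcal D_r(z_0)$. Integrating this bound against $\mathrm dx/x$ over $[n^{-2},\theta r]$ gives, uniformly in $i$,

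$$\sum_{j\ne i}\log^+\frac{\theta}{|\zeta_i-\zeta_j|}=\mathcal O(\theta^2k+\log^3n).$$

The functions $\zeta\mapsto\log\max(|z-\zeta|,\theta)$, for $|z|\le1$, are uniformly bounded and equicontinuous on the unit disk. Hence, uniformly in $i$,

$$\frac1k\log|p'(\zeta_i)|\ge\frac{|\zeta_i|^2-1}{2}-\mathcal O(\theta^2)-o(1).$$

Since $\theta$ is arbitrary, the claim follows.

Apply the last statement of Lemma 3.1 with $R'=\lceil(1+2\varepsilon)r/s\rceil$. For large $n$, the shift $(s/r)T_0$ has at least $\varepsilon nr^2/\xi^2$ consecutive weights of modulus at least $1+2\varepsilon$. Lemma 3.4 then gives a matrix $B$ and a vector $u$ with $\|u\|\le e^{-c''nr^2}$, for a constant $c''>0$.

Let $P$ consist of the coordinate vectors of the $k$ unused indices. With $S$ and $V$ from (3.1), define

$$\hat A=\tilde A+r\big(Sfu^TP^*+Pu\hat f^*V^*\big).$$

Since $P^*S=0$ and $V^*P=0$, the matrix $(S,\ P)$ has full column rank, and

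$$\hat A\,(S,\ P)=(S,\ P)(z_0I+rB).$$

Thus $z_0$ has multiplicity at least $k=|\mathcal I|-4R^2$. By (4.1) and the polynomial bound on $\kappa$, we have $\|\hat A-\tilde A\|=o(\tau)$. Together with (4.2), this gives $\|\hat A-A\|\le\tau$. All changes are confined to the coordinates in $\mathcal I$, so restricting $A$ and $\hat A$ to them gives the required pair. □

*Proof of the lower bounds in Theorem 4.1.* First let $c>1$. Choose $1<c_2<c_1<c$, and take $z_0=0$ and $r=1-6\varepsilon$. By Lemma 4.2, with high probability the sample is regular and this disk is covered. Apply Lemma 4.3 and leave the other coordinates unchanged. The approximation has at least $(1-\varepsilon-o(1))(1-6\varepsilon)^2n$ zero eigenvalues. A small $\varepsilon$ gives the first claim of statement 2. The second claim follows because $\#(A,\Gamma)/n$ tends to a number strictly between $0$ and $1$.

Now let $c\le1$. Choose $0<b<c_2<c_1<c$, and set $r=n^{-(1-b^2)/2}$ and $\varepsilon=1/100$. Place $\Theta(1/r)$ centers inside $\Gamma$, each at distance $r/2$ from $\Gamma$ and with mutual distances at least $4r$. By Lemma 4.2, each disk of radius $r$ about one of these centers fails to be covered with probability $\mathcal O(n^{b^2-c_2^2})=o(1)$. By Markov's inequality, with high probability the sample is regular and at least half of these disks are covered.

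Apply Lemma 4.3 to each covered disk. The index sets are disjoint. The direct sum of the resulting pairs and the untouched part of $\Lambda$ is therefore admissible.

For each disk, the part beyond the nearest tangent to $\Gamma$ has area fraction $1/3-\sqrt3/(4\pi)>0.195$. So at least $0.19nr^2$ eigenvalues of its block lie outside $\Gamma$ before the perturbation, and at most $0.01nr^2$ fail to be inside afterward. Summing over the disks shows that $\mathcal M_n$ is at least a constant times

$$nr=n^{(1+b^2)/2}.$$

In addition, each covered center is now an eigenvalue of multiplicity at least $0.9nr^2$. Only $(1/4+o(1))nr^2$ eigenvalues of $A$ lie within $r/2$ of it. Hence $d_n\ge r/2$. Since $b<c$ is arbitrary, the proof is complete. □

**4.4. Consequences for low-accuracy counts.** Suppose $\tilde A$ is an $l$-level hierarchically semiseparable approximation with block tolerance $\tau_0$, so that $\|A-\tilde A\|\le l\tau_0$ as in [21, Section 3.2]. In the setting of Theorem 4.1, the condition

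$$\kappa l\tau_0\le c\sqrt{\frac{\log n}{n}},\qquad c<1,$$

guarantees a vanishing relative count error with high probability. For bounded $\kappa$, this tolerance exceeds the one permitted by the gap assumption in [21] by a factor of order $\sqrt{n\log n}$. For large $\kappa$, the two conditions are not directly comparable, since [21] uses condition numbers of individual eigenvalues.

The theorem also shows where first-order reasoning fails. If each eigenvalue moved by only $\mathcal O(\kappa\tau)$, the count error would be at most $n^{1/2+o(1)}$ for every fixed $c$. The true worst-case exponent is larger than $1/2$ for every $c>0$.

## 5. Conclusions.

For arbitrary matrices, we have bounded eigenvalue displacements and count errors in terms of the inradius of a pseudospectrum. Neither logarithmic factor in the displacement bounds can be dropped. For independent uniform eigenvalues in the unit disk and a polynomially bounded eigenvector condition number, we have found the worst-case accuracy threshold with its exact constant, and the exact error exponents below it.

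The lower bounds concern the worst approximation of a given accuracy, so a particular compression method may do better. We have not determined the finer behavior at $c=1$, or the threshold for matrices with random nonorthogonal eigenvectors.

## REFERENCES

[1] B. Aupetit, *A Primer on Spectral Theory*, Springer, 1991.

[2] F. L. Bauer and C. T. Fike, *Norms and exclusion theorems*, Numer. Math., 2 (1960), pp. 137–141.

[3] I. D. Berg, *On approximation of normal operators by weighted shifts*, Michigan Math. J., 21 (1975), pp. 377–383.

[4] R. Bhatia, *Perturbation Bounds for Matrix Eigenvalues*, SIAM, 2007.

[5] R. Bhatia, C. Davis, and A. McIntosh, *Perturbation of spectral subspaces and solution of linear operator equations*, Linear Algebra Appl., 52/53 (1983), pp. 45–67.

[6] R. Bhatia, L. Elsner, and G. Krause, *Bounds for the variation of the roots of a polynomial and the eigenvalues of a matrix*, Linear Algebra Appl., 142 (1990), pp. 195–209.

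[7] D. A. Herrero, *Normal limits of nilpotent operators*, Indiana Univ. Math. J., 23 (1974), pp. 1097–1108.

[8] S. Janson, *Random coverings in several dimensions*, Acta Math., 156 (1986), pp. 83–118.

[9] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc., 39 (1973), pp. 235–241.

[10] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc., 48 (1975), pp. 11–17.

[11] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[12] E. Polizzi, *Density-matrix-based algorithm for solving eigenvalue problems*, Phys. Rev. B, 79 (2009), 115112.

[13] V. T. Rajan, *Optimality of the Delaunay triangulation in $\mathbb R^d$*, Discrete Comput. Geom., 12 (1994), pp. 189–202.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[15] T. Sakurai and H. Sugiura, *A projection method for generalized eigenvalue problems using numerical integration*, J. Comput. Appl. Math., 159 (2003), pp. 119–128.

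[16] J.-G. Sun, *On the variation of the spectrum of a normal matrix*, Linear Algebra Appl., 246 (1996), pp. 215–223.

[17] Q. Tang, *A truncated singular-value bound for spectral variation of normal matrices*, 2026, arXiv:2609.09177.

[18] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, 2005.

[19] W. M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control, 12 (1967), pp. 660–665.

[20] X. Xu and C.-S. Zhang, *New perturbation bounds for the spectrum of a normal matrix*, 2016, arXiv:1612.05759.

[21] X. Ye, J. Xia, R. H. Chan, S. Cauley, and V. Balakrishnan, *A fast contour-integral eigensolver for non-Hermitian matrices*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1268–1297.
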